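# Online Classification with Gaussian Mixtures below the Perceptron Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based online classifiers pay for a margin $\rho$ with about $\rho^{-2}$ mistakes and as many stored examples. We show that this price drops when the competitor is a signed mixture of Gaussians in $\mathbb R^D$, with any number of components and on any data sequence. The optimal mistake bound is $\tilde\Theta(\min\{\sqrt D/\rho,\rho^{-2}\})$. Our main result is a polynomial-time algorithm with $\tilde O(\rho^{-4/3}+\sqrt D/\rho)$ mistakes and stored examples. It also satisfies a relative mistake bound on nonseparable data. Up to logarithms, it is optimal among all algorithms when $\rho^{-2/3}\le D\le\rho^{-2}$. In lower dimension, we prove that low-degree predictors cannot improve the exponent $4/3$.

**Keywords:** Online classification, Gaussian mixtures, mistake bounds, memory budget, statistical-computational gap

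## 1. Introduction

The kernel Perceptron makes at most $\rho^{-2}$ mistakes on data that a unit-norm function separates with margin $\rho$, and it stores one example per mistake (Freund and Schapire, 1999). On noisy data its memory grows without limit.

Several algorithms impose a budget on the stored set, including the Forgetron (Dekel et al., 2006), the Randomized Budget Perceptron (Cavallanti et al., 2007) and the Ahpatron (Liao et al., 2024). Their guarantees require a budget of order at least $\rho^{-2}$, which Dekel et al. showed to be necessary against the whole unit ball of the kernel space. Projection methods (Orabona et al., 2008; Jézéquel et al., 2019) exploit the smoothness of the Gaussian kernel instead, but their bounds grow exponentially with $D$.

Chi, He and Zhang (2011) proposed to classify by the difference of two Gaussian mixtures and to measure the margin in probability. They observed large savings in memory. Their mistake bound, however, is a Perceptron-type bound plus a term quadratic in the number of components generated, and they name the curse of dimensionality as the remaining obstacle. This leaves open whether mixture structure provably saves mistakes or memory in high dimension.

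We show that it saves a polynomial factor in both. For sequences separated with margin $\rho$ by a signed mixture of total weight one, the results are as follows.

| Learner | Mistakes |
|---|---|
| Kernel Perceptron | $O(\rho^{-2})$ |
| Best possible, unlimited time (Theorems 8, 9) | $\tilde\Theta(\min\{\sqrt D/\rho,\ \rho^{-2}\})$ |
| **Polynomial time (Theorem 8)** | $\tilde O(\rho^{-4/3}+\sqrt D/\rho)$ |
| Low-degree predictors (Theorem 10) | $\Omega(\rho^{-4/3+\beta})$ for some $D\le\rho^{-\beta}$, for every $\beta>0$ |

Here $\tilde O$ hides powers of logarithms. The upper bounds do not depend on the number of components, the diameter of the data or the number of rounds. We know of no earlier polynomial-time bound with an exponent below $2$ and polynomial dependence on $D$.

The proof has two parts. The first bounds mistakes by a Gaussian width divided by the *first* power of the margin. The second bounds that width, efficiently and online, by $\tilde O(n^{1/4}+\sqrt D)$ for $n$ stored examples.

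Several ingredients come from earlier work. The prediction rule is modeled on the optimal algorithm of Littlestone (1988) and on relaxations (Rakhlin et al., 2012). Mean width serves as a potential in Bubeck et al. (2020), and whitening underlies the second-order Perceptron (Cesa-Bianchi et al., 2005). The trace-exponential potentials follow Tropp (2012) and Foster et al. (2018). The Cauchy–Schwarz treatment of three-way tensors is that of Hopkins et al. (2015) and Barak and Moitra (2016). Lemma 3 is an online, basis-free analogue of the hypergraph decomposition of Guruswami et al. (2022). Phillips and Tai (2018) found the rate $\sqrt D/\rho$ for the different problem of compressing a known kernel density estimate.

Section 2 describes the algorithm, which we call the Widthron. Section 3 analyzes its memory and mistakes, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The Widthron algorithm

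On each round the learner receives an instance in $\mathbb R^D$, predicts a label in $\{-1,1\}$ and sees the true label. The sequence may be chosen adaptively. Running time counts exact real operations, including exponentials, logarithms, Gaussian sampling and symmetric eigendecompositions.

### 2.1. The Problem Setting

Let $\kappa(x,\mu)=e^{-|x-\mu|^2/2}=\langle\phi(x),\phi(\mu)\rangle$. The competitors are the signed mixtures

$$\mathcal F=\Big\{f=\int\kappa(\cdot,\mu)\,d\nu(\mu)\ :\ |\nu|(\mathbb R^D)\le1\Big\}.$$

After multiplication by $(2\pi)^{D/2}$, every discriminant $\sum_kz_k\pi_k\mathcal N(x|\mu_k,\Sigma_k)$ of Chi et al. with $\sum_k\pi_k=1$ and $\Sigma_k\succeq I$ belongs to $\mathcal F$. Indeed, a wider Gaussian is a mixture of standard ones. Members of $\mathcal F$ have kernel norm at most one, so the Perceptron bound applies to them.

The algorithm keeps a list $(x_1,y_1),\dots,(x_m,y_m)$ with $m\le n$, where the budget $n\ge4$ is a power of four. Subscripts refer to positions in this list. Let $K$ be its kernel matrix, and write $I+K=CC^\top$ with $C$ the lower triangular Cholesky factor. Appending an instance appends a row to $C$. The rows $c_s$, padded with zeros, have length $\sqrt2$, and $\|C^{-1}\|\le1$.

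Call a sequence $(u_s)$ *Bessel* if $\sum_s\langle u_s,w\rangle^2\le|w|^2$ for all $w$. The whitened features

$$u_s=\sum_{i\le s}(C^{-1})_{si}\,\phi(x_i)$$

are Bessel, because their Gram matrix is $C^{-1}KC^{-\top}\preceq I$.

Fix $\rho\in(0,1)$ and $\epsilon\in(0,1/8]$. A *certificate of width $W$* assigns to every list $x_1,\dots,x_m$ with $0\le m\le n$ a convex function $F_m:\mathbb R^m\to\mathbb R$, subject to two conditions.

**(C1)** $F_0\le W$, and $\mathbb E_gF_{m+1}(\theta,g)\le F_m(\theta)$ for every $\theta$ and every next instance, where $g\sim\mathcal N(0,1)$.

**(C2)** For every list of length $n$ and every $f\in\mathcal F$, there is $\omega\in\mathbb R^n$ such that $F_n(\theta)\ge\langle\theta,\omega\rangle$ for all $\theta$, and $|\langle c_s,\omega\rangle-f(x_s)|\le\epsilon\rho$ for all $s$.

### 2.2. The Updating Rule

Given a certificate, define the potential $\Phi$ of a labeled list by

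$$h(\xi)=\min_{\alpha\in[0,\epsilon]^m}\Big\{F_m\Big(\xi+\sum_s\alpha_sy_sc_s\Big)-\rho\sum_s\alpha_s\Big\},\qquad \Phi=\mathbb E_{\xi\sim\mathcal N(0,I_m)}\,h(\xi).\tag1$$

Informally, $\Phi$ is the width of the set of competitors that fit the list. The algorithm predicts the label that leaves more width.

> **Algorithm 1** The Widthron
>
> **Input:** $\rho,\epsilon,\delta$, a budget $n$, and a certificate of width $W\le\epsilon^2\rho n$
>
> **Initialization:** the empty list
>
> **for** $t=1,2,\dots$ **do**
> 1. Receive the instance $x$.
> 2. For $y=\pm1$, estimate the potential of the list extended by $(x,y)$ to within $\epsilon^2\rho/2$, with failure probability at most $\delta/(4t^2)$.
> 3. Predict the label with the larger estimate, and get the true label.
> 4. On a mistake, append the example. If the list now has length $n$, empty it.

## 3. Analysis

Let $M_T$ be the number of mistakes in the first $T$ rounds. Let $L_T(f)$ be the sum of the hinge losses $(\rho-yf(x))_+$ over those rounds. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

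### 3.1. Internal Memory

Between rounds the algorithm keeps only the list and the round counter. The budget must satisfy $n\ge W/(\epsilon^2\rho)$, so bounding the memory amounts to constructing narrow certificates. We give two, and both start by attaching each mixture component to a stored instance.

Put $\tau=\epsilon\rho/(4\sqrt n)$ and define $r$ by $e^{-r^2/2}=\tau$. For a list of length $n$ and $\mu\in\mathbb R^D$, let

$$\omega^\mu=(\langle u_s,\phi(\mu)\rangle)_s=C^{-1}(\kappa(x_s,\mu))_s .$$

Let $o(\mu)$ be the first position with $|x_o-\mu|\le r$, or $n+1$ if there is none. Since $C^{-1}$ is a lower triangular contraction, the coordinates of $\omega^\mu$ before position $o(\mu)$ form a vector of length at most $\sqrt n\tau$.

To prove (C2), it suffices to find vectors $\tilde\omega^\mu$, measurable in $\mu$, with

$$|\tilde\omega^\mu-\omega^\mu|\le2\sqrt n\,\tau,\qquad F_n(\theta)\ge|\langle\theta,\tilde\omega^\mu\rangle|\quad\text{for all }\theta.\tag2$$

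Then $\omega=\int\tilde\omega^\mu d\nu$ works, because $\langle c_s,\omega^\mu\rangle=\kappa(x_s,\mu)$ and $|c_s|=\sqrt2$. When $o(\mu)=n+1$ we take $\tilde\omega^\mu=0$.

**Theorem 1** *There is a certificate of width $O\big(\sqrt{D\log(n/\epsilon\rho)}\big)$.*

**Proof** Take a $\tau$-net of the ball of radius $r$ with at most $(1+2r/\tau)^D$ points. Let $\Omega$ be the family of vectors

$$\pm\big(\mathbf 1[s\ge o]\,\langle u_s,\phi(x_o+v)\rangle\big)_s,$$

indexed by a sign, a position $o\le n$ and a net point $v$. Each has length at most one, and its first $m$ coordinates depend only on $x_1,\dots,x_m$. With $\lambda=\sqrt{2\log|\Omega|}$, put

$$F_m(\theta)=\frac\lambda2+\frac1\lambda\log\sum_{\omega\in\Omega}\exp\sum_{s\le m}\Big(\lambda\theta_s\omega_s-\frac{\lambda^2\omega_s^2}2\Big).$$

Then $F_0=\lambda$, Jensen's inequality gives (C1), and $F_n(\theta)\ge\max_{\omega\in\Omega}\langle\theta,\omega\rangle$. Since $|\phi(\mu)-\phi(\mu')|\le|\mu-\mu'|$ and $(u_s)$ is Bessel, the member with $o=o(\mu)$ and $v$ nearest to $\mu-x_o$ satisfies (2). ∎

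This certificate has exponentially many terms. To avoid the net, we expand the kernel into tensors and split these into pieces that can be controlled spectrally.

Let $\Lambda=1+\log_2n$. Every position lies in $\Lambda$ dyadic subintervals of $\{1,\dots,n\}$. Every initial segment is a disjoint union of at most $\Lambda$ of them. A construction is *online* if its $s$-th output depends only on the first $s$ inputs. The *row marginal* of a sequence of matrices $U_s$ is $\|\sum_sU_sU_s^\top\|$, and its *column marginal* is $\|\sum_sU_s^\top U_s\|$. Multiplying each $U_s$ on the right by an orthogonal projection cannot increase the row marginal, and symmetrically for columns.

**Lemma 2** *Let $u_1,\dots,u_n$ be a Bessel sequence.*

*(a) If $\Pi_1\preceq\Pi_2\preceq\cdots$ are orthogonal projections, then $(\Pi_su_s/\Lambda)$ is Bessel.*

*(b) Suppose the $u_s$ are matrices, $\Pi_1\preceq\Pi_2\preceq\cdots$ are orthogonal projections acting on the left, and $\Delta\ge1$. One can construct online increasing projections $P_s\preceq\Pi_s$ of rank at most $n/\Delta$ such that $((\Pi_s-P_s)u_s)$ has row marginal at most $2\Delta$. If $\Delta=n$, then $P_s=0$.*

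**Proof** (a) This is the Rademacher–Menshov argument. For a dyadic interval $J$, let $w_J=(\Pi_{\max J}-\Pi_{\min J-1})w$, with $\Pi_0=0$. Each $\Pi_sw$ is a sum of at most $\Lambda$ such vectors. Hence

$$\sum_s\langle u_s,\Pi_sw\rangle^2\le\Lambda\sum_J\sum_s\langle u_s,w_J\rangle^2\le\Lambda\sum_J|w_J|^2\le\Lambda^2|w|^2 .$$

(b) Start with $A_0=0$. Let $P_s$ project onto the eigenvectors of $A_{s-1}$ with eigenvalue greater than $\Delta$, and set

$$A_s=A_{s-1}+(\Pi_s-P_s)u_su_s^\top(\Pi_s-P_s).$$

By induction the range of $A_{s-1}$ lies in that of $\Pi_s$, so $P_s\preceq\Pi_s$. The added term has trace at most one and vanishes on the range of $P_s$. Thus the eigenvectors in that range keep their eigenvalues, and the projections increase. On the orthogonal complement, $A_s$ has norm at most $\Delta+1$. Therefore $\|A_n\|\le\Delta+1\le2\Delta$. The remaining claims follow from $\operatorname{tr}A_s\le n$. ∎

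We call the construction in (b) *filtering $\Pi$ at level $\Delta$*. We use two kinds of sequences in $(\mathbb R^D)^{\otimes j}$.

- A *matrix block* has both marginals at most $\Lambda^2\sqrt n$, under a fixed division of the tensor factors into rows and columns.
- A *tensor block* is a Bessel sequence in $H\otimes\mathbb R^D\otimes H'$, where $H$ and $H'$ are subspaces of the leading and trailing factors. Their dimensions are at most $p,q\le\sqrt n$, and the slices $U_{s,1},\dots,U_{s,D}$ along the middle factor satisfy

$$\Big\|\sum_{s,a}U_{s,a}U_{s,a}^\top\Big\|\le\frac{4n}p,\qquad\Big\|\sum_{s,a}U_{s,a}^\top U_{s,a}\Big\|\le\frac{4n}q.\tag3$$

The numbers $p,q$ are fixed in advance, while $H,H'$ are revealed gradually. We extend orthonormal bases as the subspaces grow, so the slices are $p\times q$ matrices that never change once revealed.

**Lemma 3 (Decomposition)** *Every Bessel sequence $u_1,\dots,u_n$ in $(\mathbb R^D)^{\otimes j}$ can be written online as a sum of at most $2j+1$ matrix blocks, plus $4\Lambda$ times a sum of at most $j\Lambda^2/4$ tensor blocks.*

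**Proof** For $j=0$ the sequence is itself a $1\times1$ matrix block. Let $j\ge1$. We suppress the position $s$, with which all the projections $P$ below increase.

Put $P_0=P'_0=1$. On the first $l$ factors, obtain $P_l$ by filtering $P_{l-1}\otimes I_D$ at level $\sqrt n$, and let $R_l=P_{l-1}\otimes I_D-P_l$. On the last $l$ factors, obtain $P'_l$ by filtering the identity at level $\sqrt n$. Telescoping gives $I=P_{j-1}\otimes I_D+\sum_{l<j}R_l\otimes I$. Splitting each trailing identity along $P'_{j-l}$ yields

$$I=\sum_{l=1}^{j-1}R_l\otimes(I-P'_{j-l})-\sum_{l=1}^{j-1}P_l\otimes P'_{j-l}+\sum_{l=1}^{j}P_{l-1}\otimes I_D\otimes P'_{j-l}.$$

Apply this identity to $u_s$. Each term of the first sum has both marginals at most $2\sqrt n$, by Lemma 2(b).

Each term of the second sum is $\Lambda$ times a Bessel sequence, by Lemma 2(a). Its row and column spaces have dimension at most $\sqrt n$. Summing the Bessel inequality over a basis of either space bounds the opposite marginal by $\Lambda^2\sqrt n$.

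For a term of the third sum, set $P^{(0)}=P_{l-1}$. For $b=1,\dots,\log_2\sqrt n$, obtain $P^{(b)}$ by filtering $P^{(b-1)}$ at level $2^b\sqrt n$. The last of these is zero, so $P_{l-1}$ is the sum of fewer than $\Lambda/2$ differences $P^{(b-1)}-P^{(b)}$. At all positions, the $b$-th difference maps into a single subspace of dimension at most $p=\sqrt n/2^{b-1}$. Applied to $(u_s)$, it gives marginal at most $2^{b+1}\sqrt n=4n/p$.

Split $P'_{j-l}$ in the same way. Each pair of differences then gives a sequence satisfying (3). This sequence is a signed sum of four sequences of the form $(\Pi_su_s)$ with increasing $\Pi_s$. By Lemma 2(a), it is Bessel after division by $4\Lambda$. ∎

We control the blocks through quadratic expressions. A *statistic* consists of a number $\eta>0$ and symmetric matrices $Q_{is}=Q_{si}$ of a fixed size, where $Q_{is}$ is known at position $\max(i,s)$ and $\eta\|Q_{ss}\|\le1/8$. For a random vector $\zeta\in\mathbb R^m$ with second moment $\Theta=\mathbb E\zeta\zeta^\top$, put

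$$Q=\mathbb E\sum_{i,s}\zeta_i\zeta_sQ_{is},\qquad Q^0=\sum_sQ_{ss},\qquad V=\sum_s\Big[\mathbb E\Big(\sum_{i<s}\zeta_iQ_{is}\Big)^2+Q_{ss}^2\Big].$$

The *value* of the statistic is $\operatorname{tr}\exp\big(\eta(Q-Q^0)-4\eta^2V\big)$. The exponent is affine in $\Theta$, and this is what will make the certificate convex. If the value is at most $e^z$, then

$$\lambda_{\max}(Q-Q^0)\le z/\eta+4\eta\|V\|.\tag4$$

**Lemma 4** *Append a constant coordinate $g$ to $\zeta$. The new value, averaged over $g\sim\mathcal N(0,1)$, is at most the old value.*

**Proof** Let $s=m+1$ and $B=\mathbb E\sum_{i<s}\zeta_iQ_{is}$. Then $B^2\preceq\mathbb E(\sum_{i<s}\zeta_iQ_{is})^2$. So the exponent $E$ increases, in the semidefinite order, by at most $(Z_1+Z_2)/2$, where

$$Z_1=4\eta gB-8\eta^2B^2,\qquad Z_2=2\eta(g^2-1)Q_{ss}-8\eta^2Q_{ss}^2 .$$

We have $\mathbb E_ge^{Z_1}=I$. We also have $\mathbb E_ge^{Z_2}\preceq I$, since $\mathbb Ee^{\lambda(g^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{E+Z}\le\operatorname{tr}\exp(E+\log\mathbb Ee^Z)$ for fixed symmetric $E$ and random symmetric $Z$ (Tropp, 2012, Corollary 3.3). The claim follows because $\operatorname{tr}\exp$ is monotone and convex. ∎

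For a block $(U_s)$ and $\theta=\mathbb E\zeta$, write $U(\theta)=\sum_s\theta_sU_s$.

**Lemma 5** *One can attach one statistic to each matrix block and three to each tensor block so that the following holds for $m=n$. If their values are at most $e^z$ with $z\ge1$, then*

$$\|U(\theta)\|^2\le20\Lambda^5\sqrt n\,z$$

*for a matrix block, and*

$$\langle U(\theta),v\otimes w\otimes v'\rangle^2\le D+40\Lambda^2\sqrt n\,z$$

*for a tensor block and all $v,w,v'$ of length at most one.*

**Proof** For a dyadic interval $J$, let $G_J=\sum_{s\in J}\zeta_sU_s$. Let $\mathcal J_s$ be a partition of $\{1,\dots,s-1\}$ into at most $\Lambda$ dyadic intervals.

*Matrices.* Consider any sequence of matrices with both marginals at most $\sigma^2$. A hat denotes the dilation $\hat U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$, so $\sum_s\hat U_s^2\preceq\sigma^2I$. Let $N_{is}\le\Lambda$ count the dyadic intervals containing both $i$ and $s$. Take

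$$Q_{is}=\tfrac12N_{is}(\hat U_i\hat U_s+\hat U_s\hat U_i),\qquad\eta=1/(8\Lambda^3\sigma^2).$$

Then $\eta\|Q_{ss}\|\le1/8$, $Q=\sum_J\mathbb E\hat G_J^2$, $\|Q^0\|\le\Lambda\sigma^2$ and $\|\sum_sQ_{ss}^2\|\le\Lambda^2\sigma^4$.

The count $N_{is}$ is constant as $i$ ranges over an interval of $\mathcal J_s$. Operator convexity of the square and the inequality $(X+X^\top)^2\preceq2(XX^\top+X^\top X)$ therefore give

$$\Big(\sum_{i<s}\zeta_iQ_{is}\Big)^2\preceq\frac{\Lambda^3}2\sum_J\big(\hat G_J\hat U_s^2\hat G_J+\hat U_s\hat G_J^2\hat U_s\big),$$

where we have enlarged the sum to all dyadic $J$. Taking expectations and summing over $s$ gives $\|V\|\le\Lambda^3\sigma^2\|Q\|+\Lambda^2\sigma^4$. By (4),

$$\|Q\|\le\Lambda\sigma^2+8\Lambda^3\sigma^2z+\tfrac12\|Q\|+\tfrac12\sigma^2,$$

and so

$$\Big\|\sum_J\mathbb E\hat G_J^2\Big\|\le20\Lambda^3\sigma^2z.\tag5$$

Since $\hat U(\theta)^2\preceq\mathbb E\hat G_{\{1,\dots,n\}}^2$, the first claim follows with $\sigma^2=\Lambda^2\sqrt n$.

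*Tensors.* View a tensor block as a sequence of $p\times Dq$ matrices. Its row marginal is at most $4n/p$ by (3). Its column marginal is at most $p\le4n/p$ by the Bessel property. Attach the statistic above with $\sigma^2=4n/p$, and do the same for the $pD\times q$ view. By (5),

$$p\Big\|\sum_{J,a}\mathbb EG_{J,a}G_{J,a}^\top\Big\|\le80\Lambda^3nz,\qquad q\Big\|\sum_{J,a}\mathbb EG_{J,a}^\top G_{J,a}\Big\|\le80\Lambda^3nz.\tag6$$

For the third statistic, let $\mathcal B(U,G)$ be the operator $X\mapsto\sum_aU_aX^\top G_a$ on $p\times q$ matrices. Its adjoint is $\mathcal B(G,U)$. Take

$$Q_{is}=\tfrac12\big(\mathcal B(U_i,U_s)+\mathcal B(U_s,U_i)\big),\qquad\eta=1/(16\Lambda^2\sqrt n).$$

The sum of a nonnegative quadratic form over a Bessel sequence is at most its sum over an orthonormal basis. Using the standard basis of $\mathbb R^p\otimes\mathbb R^D\otimes\mathbb R^q$, we get for every $G$ and $X$

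$$\sum_s|\mathcal B(U_s,G)X|^2\le p\sum_a|X^\top G_a|^2,\qquad\sum_s|\mathcal B(G,U_s)X|^2\le q\sum_a|G_aX^\top|^2.\tag7$$

Apply the first inequality with $G=U_i$, keep only the term $s=i$, and sum over $i$. By (3), this gives $\|\sum_iQ_{ii}^2\|\le4n$. In particular $\eta\|Q_{ii}\|\le1/8$. Next,

$$\Big|\sum_{i<s}\zeta_iQ_{is}X\Big|^2\le\frac\Lambda2\sum_{J\in\mathcal J_s}\big(|\mathcal B(U_s,G_J)X|^2+|\mathcal B(G_J,U_s)X|^2\big).$$

Enlarge the sum to all dyadic $J$, sum over $s$, and use (7) and (6). This gives $\|V\|\le80\Lambda^4nz+4n$. By (4), $\lambda_{\max}(Q-Q^0)\le40\Lambda^2\sqrt n\,z$.

Finally, replace $v,v'$ by their projections onto $H,H'$ and let $X=vv'^\top$. By Jensen and Cauchy–Schwarz,

$$\langle U(\theta),v\otimes w\otimes v'\rangle^2\le\mathbb E\sum_a\big(v^\top G_{\{1,\dots,n\},a}\,v'\big)^2=\langle X,QX\rangle .$$

The Bessel property gives $\langle X,Q^0X\rangle=\sum_a\sum_s\langle U_s,v\otimes e_a\otimes v'\rangle^2\le D$. The second claim follows. ∎

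**Theorem 6** *There is a certificate of width $(n^{1/4}+\sqrt D)\log^{O(1)}(nD/\epsilon\rho)$ for which round $t$ of Algorithm 1 takes expected time $\operatorname{poly}(n,D,1/\epsilon\rho,\log(t/\delta))$.*

**Proof** *Construction.* Let $\phi_j(v)=e^{-|v|^2/2}v^{\otimes j}/\sqrt{j!}$. For every position $o$,

$$\kappa(x,\mu)=\sum_{j\ge0}\langle\phi_j(x-x_o),\phi_j(\mu-x_o)\rangle .$$

Define online

$$u_s^{o,j}=\mathbf 1[s\ge o]\sum_{i\le s}(C^{-1})_{si}\,\phi_j(x_i-x_o).$$

For $s\ge o$, the vectors $\bigoplus_ju_s^{o,j}$ have the same Gram matrix as the $u_s$. Hence they are Bessel, and so is each sequence $(u_s^{o,j})_s$.

Put $k=\lceil3r^2\rceil=O(\log(n/\epsilon\rho))$. Apply Lemmas 3 and 5 to every sequence $(u^{o,j}_s)_s$ with $o\le n$ and $j\le k$. Let $S_m(\Theta)$ be the sum of the values of all the resulting statistics. With $W_0=22k^2\Lambda^4(n^{1/4}+\sqrt D)$, define

$$F_m(\theta)=\min_{\Theta\succeq\theta\theta^\top}\Big\{W_0\log\big(e+S_m(\Theta)\big)+\frac{\operatorname{tr}\Theta+n-m}n\Big\}.\tag8$$

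The function $\log\operatorname{tr}\exp$ is convex, and the constraint is jointly convex in $(\theta,\Theta)$. Thus $F_m$ is convex. The constraint says exactly that some random vector $\zeta$ has mean $\theta$ and second moment $\Theta$.

*Condition (C1).* Take $\zeta$ optimal for $\theta$. For each real $g$, the vector $(\zeta,g)$ is feasible for $(\theta,g)$. Lemma 4, Jensen's inequality and $\mathbb Eg^2=1$ give $\mathbb E_gF_{m+1}(\theta,g)\le F_m(\theta)$.

*Condition (C2).* For $o=o(\mu)\le n$ and $v=\mu-x_o$, put

$$\tilde\omega_s^\mu=\sum_{j\le k}\langle u_s^{o,j},\phi_j(v)\rangle .$$

The numbers $|\phi_j(v)|^2$ are Poisson probabilities with mean $|v|^2\le r^2$. Their sum over $j>k$ is at most $2^{-k}e^{r^2}\le\tau^2$. By the Bessel property, $|\tilde\omega^\mu-\omega^\mu|\le\sqrt n\tau+\tau$.

Let $z=\log(e+S_n(\Theta))$ for any feasible $\Theta$. For a unit vector $w$ and $j\le k$, Lemmas 3 and 5 give

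$$\Big|\sum_s\theta_s\langle u_s^{o,j},w^{\otimes j}\rangle\Big|\le3k\sqrt{20\Lambda^5\sqrt n\,z}+k\Lambda^3\sqrt{D+40\Lambda^2\sqrt n\,z}\le\frac{W_0z}k .$$

Since $\sum_{j\le k}|\phi_j(v)|\le\sqrt{k+1}\le k$, we obtain (2).

*Size and width.* The tensors are never written out. Each $u_s^{o,j}$ is a combination of at most $n$ powers $v_i^{\otimes j}$, where $v_i=x_i-x_o$. The projections $P'_l$ act within the span of the $v_i^{\otimes l}$, whose Gram matrix is known. The range of $P_l$ lies in $\operatorname{range}(P_{l-1})\otimes\mathbb R^D$, which has dimension at most $\sqrt nD$. We store its basis in those coordinates, and compute its inner products with the $v_i^{\otimes l}$ recursively in $l$. The further filters act within these ranges.

All blocks are therefore computable in polynomial time, in orthonormal bases that are only ever extended. Padding with zeros, we may give every statistic the size $2nD$. There are $O(nk^2\Lambda^2)$ statistics, so $F_0=O(W_0\log(nDk))$.

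*Running time.* By (1) and (8), $h(\xi)$ is the minimum of an explicit convex function of $(\alpha,\Theta)$ under box constraints and one semidefinite constraint. The objective has a polynomial Lipschitz constant. The minimum is at least $-n$, and the choice $\alpha=0$, $\Theta=\xi\xi^\top$ bounds it by a polynomial times $1+|\xi|^2$. The trace term gives a bound of the same form on the optimal $\Theta$. The feasible set contains a ball of radius $\Omega(\epsilon)$, centered at $\alpha_s=\epsilon/2$ and a sufficiently large multiple of the identity.

The ellipsoid method thus evaluates $h(\xi)$ to within $\epsilon^2\rho/4$ in expected polynomial time (Grötschel et al., 1988). The same bounds show that $h(\xi)$ has polynomial variance, so a median of means provides the estimates in Step 2. ∎

### 3.2. Mistake Bounds

We first treat an arbitrary certificate, and then insert the two constructions.

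**Theorem 7** *Suppose Algorithm 1 uses a certificate of width $W\le\epsilon^2\rho n$. With probability at least $1-\delta$, for all $T$ and all $f\in\mathcal F$,*

$$M_T\le\frac{L_T(f)}{(1-4\epsilon)\rho}+n.\tag9$$

**Proof** With probability at least $1-\delta$, all estimates are accurate. We show that each mistake then lowers the potential by at least $\epsilon\rho(1-2\epsilon)$.

Let the list have length $m$ and potential $\Phi$, and let a new instance arrive. Write $h^\pm$ and $\Phi^\pm$ for the quantities (1) of the two extended lists. Let $h^0$ be the same minimum with $\alpha_{m+1}=0$, so $h^\pm\le h^0$.

The rows $c_1,\dots,c_m$ vanish in coordinate $m+1$. In $h^0(\xi,g)$ we may use the $\alpha$ that is optimal for $h(\xi)$. Condition (C1) then gives $\mathbb Eh^0\le\Phi$.

Let $v=\epsilon c_{m+1}$. Choosing $\alpha_{m+1}=\epsilon$ shows that, for all $\xi\in\mathbb R^{m+1}$,

$$h^+(\xi)\le h^0(\xi+v)-\epsilon\rho,\qquad h^-(\xi+v)\le h^0(\xi)-\epsilon\rho .$$

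Adding these inequalities gives

$$(h^0-h^+)(\xi)+(h^0-h^-)(\xi+v)\ge2\epsilon\rho .$$

Both terms on the left are nonnegative. Integrate against $\min\{\gamma(\xi),\gamma(\xi+v)\}$, where $\gamma$ is the standard Gaussian density. This function has integral at least $1-|v|/\sqrt{2\pi}\ge1-\epsilon$. Hence

$$2\Phi-\Phi^+-\Phi^-\ge2\epsilon\rho(1-\epsilon).$$

On a mistake, the true label has the smaller estimate. The new potential is therefore at most

$$\min\{\Phi^+,\Phi^-\}+\epsilon^2\rho\le\Phi-\epsilon\rho(1-2\epsilon).$$

A list that reaches length $n$ thus has potential at most $W-n\epsilon\rho(1-2\epsilon)$. Let $L$ be the hinge loss of $f$ on this list, and take $\omega$ from (C2). Then

$$h(\xi)\ge\langle\xi,\omega\rangle-\epsilon\sum_s\big(\rho-y_s\langle c_s,\omega\rangle\big)_+\ge\langle\xi,\omega\rangle-\epsilon(L+n\epsilon\rho).$$

Taking expectations and using $W\le\epsilon^2\rho n$ gives $n(1-4\epsilon)\le L/\rho$. Different lists come from disjoint sets of rounds, and the unfinished list holds fewer than $n$ mistakes. Summing over the lists proves (9). ∎

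**Theorem 8 (Main theorem)** *For all $D\ge1$, $\rho,\delta\in(0,1)$ and $\epsilon\in(0,1/8]$, the Widthron can be run with the budget*

$$n=\tilde O\Big((\epsilon^2\rho)^{-4/3}+\frac{\sqrt D}{\epsilon^2\rho}\Big)$$

*in expected time $\operatorname{poly}(D,1/\epsilon\rho,\log(t/\delta))$ on round $t$, so that (9) holds with probability at least $1-\delta$ for all $T$ and all $f\in\mathcal F$. In particular, with $\epsilon=1/8$ it makes $\tilde O(\rho^{-4/3}+\sqrt D/\rho)$ mistakes on any sequence that a member of $\mathcal F$ separates with margin $\rho$. Without the time restriction, $n=\tilde O(\sqrt D/(\epsilon^2\rho))$ suffices.*

**Proof** Take the least power of four for which the width in Theorem 6, or respectively Theorem 1, is at most $\epsilon^2\rho n$. Apply Theorem 7. ∎

## 4. Lower Bounds

Call a sequence *separable* if some $f\in\mathcal F$ has $yf(x)\ge\rho$ on all its examples. We address the two terms of Theorem 8 in turn. Apart from $\rho$, $D$, $\kappa$ and $\mathcal F$, notation in this section is local.

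### 4.1. Arbitrary algorithms

The following cluster construction is in the spirit of the coreset lower bound of Phillips and Tai (2018).

**Theorem 9** *Let $\rho\le1/6$. There is $N=\Omega(\min\{\sqrt D/\rho,\rho^{-2}\})$ for which the following hold.*

*(a) Every algorithm makes at least $N/2$ mistakes in expectation on some separable sequence.*

*(b) Suppose an algorithm keeps only a round counter and a list of at most $B$ past examples. If on every separable sequence it makes finitely many mistakes with probability at least $1/2$, then $B\ge(N-1)/\log_2(2N+1)$.*

**Proof** Let $d=\min\{D,\lfloor(2e\rho)^{-2}\rfloor\}$, $K=\lfloor1/(2e\rho\sqrt d)\rfloor$ and $N=Kd$. Take $K$ centers $o$, and the points $o+e_i$ for $i\le d$.

Given labels $y\in\{-1,1\}^d$ for one cluster, put $w=y/\sqrt d$. The function $\frac12(\kappa(\cdot,o+w)-\kappa(\cdot,o-w))$ equals $e^{-1}\sinh(y_i/\sqrt d)$ at $o+e_i$. In the average of these $K$ functions, each point receives margin at least $1/(eK\sqrt d)\ge2\rho$ from its own cluster. Place the centers so far apart that the other clusters contribute at most $\rho$ in absolute value. Then every labeling of the $N$ points is separable, and random labels prove (a).

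For (b), present the points cyclically. By averaging, for some outcome of the algorithm's coins at least $2^{N-1}$ labelings cause finitely many mistakes. A sufficiently late cycle is free of mistakes for all of them. Their lists at the start of that cycle must be distinct: otherwise two labelings would receive the same prediction at the first point where they differ. Hence $(2N+1)^B\ge2^{N-1}$. ∎

When $\rho^{-2/3}\le D\le\rho^{-2}$, the polynomial-time Widthron matches both bounds up to logarithms.

### 4.2. Low-degree predictors

Lower bounds against low-degree functions are a standard form of evidence for computational hardness (Schramm and Wein, 2022). Wein (2023) gives one for the related problem of tensor decomposition. A function has *coordinate degree* at most $m$ if it is a sum of functions of at most $m$ variables each (Kunisky, 2024). This includes all polynomials of degree $m$. Below, the label $0$ means that a point is left out of the sequence.

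**Theorem 10** *Fix an integer $k\ge1$ and $\beta\in(0,1/2)$, and let $d\to\infty$. Put $N=d^k$ and $1/\rho=2e^kN^{3/4+\beta/2}\log N$. There are $N$ fixed points in $\mathbb R^{kd}$ and random labels $y\in\{-1,0,1\}^N$ with the following properties.*

*(a) With probability $1-o(1)$, all but $o(N)$ labels are nonzero, and the points with nonzero labels are separable.*

*(b) For every index $o$ and every function $p$ of the other labels with coordinate degree at most $d^\beta$,*

$$|\mathbb E[p\,y_o]|\le O(N^{-\beta/2}\log^3N)\,(\mathbb Ep^2)^{1/2}.$$

**Proof** Index the points by $i\in\{1,\dots,d\}^k$, and let $x_i=(e_{i_1},\dots,e_{i_k})$. A *spike* is an array $T_i=\prod_lv_{l,i_l}$, where $v_1,\dots,v_k$ are independent and uniform in $\{-1,1\}^d$.

Let $\lambda=N^{1/2+\beta}$ and $\theta=\lambda^{-1/2}\log N$. Draw $J\sim\mathrm{Poisson}(\lambda)$ independent spikes and put $S=\theta\sum_{a\le J}T^a$. With independent standard Gaussians $\xi_i$, let $y_i=\operatorname{sign}(S_i+\xi_i)$ if $|S_i+\xi_i|>3\sqrt{\log N}$, and $y_i=0$ otherwise.

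(a) Since $S_i/\log N$ converges in law to $\mathcal N(0,1)$, each label is zero with probability $o(1)$. With probability $1-o(1)$ we have $J\le2\lambda$ and $\max_i|\xi_i|\le2\sqrt{\log N}$. Then $y_iS_i\ge1$ whenever $y_i\neq0$.

For a given spike and uniform signs $s_1,\dots,s_k$, put $\mu_s=(s_1v_1,\dots,s_kv_k)/\sqrt d$. Direct computation gives

$$\mathbb E_s[s_1\cdots s_k\,\kappa(x_i,\mu_s)]=e^{-k}\sinh(d^{-1/2})^k\,T_i .$$

So a spike is represented by a signed mixture of weight at most $e^k\sqrt N$. The array $S$ needs weight at most $2\lambda\theta e^k\sqrt N=1/\rho$, which proves separability.

(b) Let $\sigma_a=T_o^a$. Given $J$, these are independent uniform signs. The mean of $y_o$ over $\xi_o$ is an odd function of $\sigma$ bounded by one. Cauchy–Schwarz, the Poincaré inequality on the cube and Jensen's inequality give

$$(\mathbb E[p\,y_o])^2\le\mathbb E\operatorname{Var}\big(\mathbb E[p\mid J,\sigma]\,\big|\,J\big)\le\mathbb E\sum_{a\le J}\big(\mathbb E[p\,\sigma_a\mid J,(T^{a'})_{a'\ne a}]\big)^2=\lambda\,\mathbb ER^2 .$$

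Here $R$ is the mean of $p\,T_o$, given $T^1,\dots,T^J$, when one more independent spike $T$ is added. The last equality uses $j\Pr(J=j)=\lambda\Pr(J=j-1)$.

Adding $T$ is the same as shifting the noise by $\theta T$. This shift has likelihood ratio $\prod_{i\ne o}(1+\ell_i)$, where $\ell_i=e^{\theta T_i\xi_i-\theta^2/2}-1$. Given the spikes, $p$ has coordinate degree at most $m=\lfloor d^\beta\rfloor$ in $\xi$. It is therefore orthogonal to $\prod_{i\in A}\ell_i$ whenever $|A|>m$. Products over different sets $A$ are orthogonal, even for different spikes. Cauchy–Schwarz now gives $R^2\le\Gamma\,\mathbb E_\xi p^2$, where $p$ is evaluated without the extra spike and

$$\Gamma=\sum_{A\not\ni o,\ |A|\le m}\mathbb E\Big[T_oT'_o\prod_{i\in A}\big(e^{\theta^2T_iT'_i}-1\big)\Big]$$

for independent spikes $T,T'$.

The entrywise product $TT'$ is again a spike. Write $e^{\theta^2T_i}-1=(\cosh\theta^2-1)+bT_i$ with $b=\sinh\theta^2$. All moments of a spike are $0$ or $1$, so expanding gives

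$$\Gamma\le(\cosh\theta^2)^N\sum_{A\not\ni o,\ |A|\le m}b^{|A|}\,\mathbb E\Big[T_o\prod_{i\in A}T_i\Big].$$

A term is nonzero only if, in each of the $k$ coordinates, the members of $A\cup\{o\}$ can be paired with equal symbols. This forces $|A|=2q-1$, and $q\ge2$ because $o\notin A$. For an ordered list of the members of $A$, each coordinate allows at most $(2q-1)!!\,d^{q-1}\le(md)^{q-1}$ choices. Hence

$$\Gamma\le e^{N\theta^4/2}\,b\sum_{q\ge2}(b^2m^kN)^{q-1}.$$

We have $N\theta^4\to0$, $\lambda b=O(\log^2N)$ and $b^2m^kN=O(N^{-\beta}\log^4N)$. Thus $\lambda\Gamma=O(N^{-\beta}\log^6N)$. ∎

Present the labeled points in any fixed order. Suppose a learner's expected prediction at each point is within $o(1)$ in $L^2$ of a function of the earlier labels with coordinate degree at most $d^\beta$. By (b), it makes $(1/2-o(1))N$ mistakes in expectation, where $N=\rho^{-4/(3+2\beta)+o(1)}$. For small $\beta$ and large $k$, this exponent approaches $4/3$ while $D$ is an arbitrarily small power of $1/\rho$. On the same sequences, the unrestricted algorithm of Theorem 8 has exponent close to $1$.

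## 5. Conclusion and Discussion

Signed Gaussian mixtures are polynomially easier to learn online than the kernel unit ball that contains them. In dimension $D=\rho^{-o(1)}$, the exponent of $1/\rho$ is $2$ for the unit ball and $1$ for mixtures. Polynomial time achieves $4/3$, and low-degree predictors can do no better. The dependence on dimension is $\sqrt D$, so the curse of dimensionality that concerned Chi et al. does not arise at a given margin.

The results have three limitations. First, Theorem 10 restricts a class of predictors and does not prove that every polynomial-time algorithm needs the exponent $4/3$. Deriving this from a standard hardness assumption remains open. Second, the budget counts what is kept between rounds, while the workspace within a round is a larger polynomial. Third, the running time and the logarithmic factors are large, and we have not implemented the algorithm. It would be useful to find a first-order update with the same mistake bound.
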